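\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\calM}{\mathcal M}
\newcommand{\calA}{\mathcal A}
\newcommand{\calF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\barmu}{\bar\mu}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Oracle Lower Bounds for Approximate Fixed Points of\\ Free-Support Wasserstein Medians in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The direct solver for the fixed-weight free-support Wasserstein median of $N$ measures reaches fixed-point residual $\tau$ within $N\lceil G/\tau\rceil$ exact optimal transport (OT) subproblems, where $G$ is the initial gap in the squared smoothed objective. We show that this count is essentially optimal when the dimension and the input sizes are unrestricted. The results hold for all $N\ge3$ and $m\ge2$ equally weighted particles, as $G/\tau\to\infty$, with the residual evaluated at vertex transport plans. A deterministic algorithm that observes distances and barycentric projections needs $(1-o(1))NG/\tau$ subproblems under worst-case tie-breaking, so the leading constant is sharp. We then allow randomization and replace each subproblem by a visit to one input, consisting of any prescribed number of adaptive products with its data matrix and the transpose. Such algorithms still need $(1/2-o(1))NG/\tau$ visits on instances of exponential size, and $(1/18-o(1))NG/\tau$ visits on instances of polynomial size. Thus momentum, variance reduction and local inner loops cannot improve the order of the guarantee. The same bounds hold for free-support barycenters. In the hard instances, the tolerance is small relative to the diameter of the data.
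\end{abstract}

\noindent\textbf{Keywords:} Optimal transport, Wasserstein median, Oracle complexity, Matrix--vector queries, Majorization--minimization

\section{Introduction}

A Wasserstein median of probability measures $\mu_1,\ldots,\mu_N$ minimizes the average of the distances $W_2(\cdot,\mu_n)$ \citep{you2025}. It is the robust counterpart of the barycenter of \citet{agueh}, which uses squared distances. Free-support methods approximate either object by $m$ movable particles, and they spend most of their time on optimal transport (OT) problems between the particles and the inputs.

\citet{you2026} measure a median solver by the number of these subproblems. Their direct solver removes the inner barycenter loop from the Weiszfeld scheme and needs $N$ subproblems per iteration. They prove that its best fixed-point residual after $K$ iterations is $O(1/K)$. A slightly sharper form of their argument gives residual $\tau$ after
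\begin{equation}\label{eq:intro}
 N\lceil G/\tau\rceil
\end{equation}
subproblems, where $G$ is the initial gap in the squared smoothed objective. They suggest stochastic, mini-batch and approximate-transport variants as ways to go further.

There are reasons to expect an improvement in both factors of \eqref{eq:intro}. For smooth nonconvex finite sums, variance reduction replaces the factor $N$ by $\sqrt N$ \citep{fang}. The median objective also has far more structure than a general nonconvex function. A solver sees an entire cost matrix, and it can form any weighted average of the input atoms. It might use this information to anticipate changes in the optimal plans.

We prove that neither factor can be improved in a dimension-free guarantee, for any $N\ge3$ and $m\ge2$. Among deterministic algorithms that observe distances and barycentric projections, \eqref{eq:intro} is asymptotically exact. For randomized algorithms we use a stronger access model, in which one unit of cost buys any prescribed number of adaptive matrix--vector products with the data of one input. Even then, \eqref{eq:intro} can be reduced asymptotically by at most a factor of two. On instances of polynomial size, it can be reduced by at most an absolute constant factor.

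The closest results for free-support problems are upper bounds. Besides \citet{you2026}, \citet{qiao} prove an $O(1/K)$ residual bound for the barycenter iteration of \citet{cuturi} and study decentralized versions. The hardness theorem of \citet{altschuler} concerns global optimization. Lower bounds for stationarity are known for smooth functions \citep{carmon} and for smooth finite sums \citep{fang,zhou,peng}, where the dependence on $N$ is $\sqrt N$. Tight rates for a specific difference-of-convex method appear in \citet{abbas}. The hard functions in these works are not transport objectives, and their oracles do not expose a data matrix. We know of no earlier lower bound on the number of transport subproblems that general algorithms need to reach a small residual.

Several ingredients are borrowed. Resisting oracles and chains of hidden directions come from \citet{nemirovski}, \citet{woodworth} and \citet{carmon}. Distributing the links of a chain among the summands is used by \citet{han}, and random assignments of links are discussed by \citet{pengb}. Rotation invariance and planted signals are standard in matrix--vector lower bounds \citep{simchowitz,braverman}, and hiding a signal at a random position goes back to sparse detection \citep{ingster}. Two steps are new. We realize a chain inside a median problem in such a way that every approximate fixed point, wherever it lies, must contain its last direction. We then hide the links in a way that withstands products with the data matrix from both sides, while exact OT still detects them.

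The scope is that of the guarantee \eqref{eq:intro}. We study approximate fixed points with uniform particle weights, we evaluate residuals at vertex plans, and we let the dimension grow. We make no claim about fixed dimension, coarse relative accuracy or running time.

Section~\ref{sec:prelim} recalls the solver and its guarantee. Section~\ref{sec:models} defines the access models, and Section~\ref{sec:results} states the lower bounds. Section~\ref{sec:construction} describes the hard instances, and Section~\ref{sec:discussion} discusses limitations. All proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

We write $\norm\cdot$ for the Euclidean norm and $\Pi_V$ for the orthogonal projection onto a subspace $V$. For $Z=(z_1,\ldots,z_m)\in(\R^d)^m$, put $\norm Z_m^2=m^{-1}\sum_i\norm{z_i}^2$ and $\barmu_Z=m^{-1}\sum_i\delta_{z_i}$.

\subsection{The smoothed median and its residual}

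The inputs are measures $\mu_n=\sum_jw_{n,j}\delta_{x_{n,j}}$ with finitely many atoms, which may repeat. For $\eps>0$, define
\[
 r_n(Z)=\sqrt{W_2^2(\barmu_Z,\mu_n)+\eps^2},\qquad
 \calM(Z)=\frac1N\sum_{n}r_n(Z),\qquad
 \lambda_n=\frac{1/r_n(Z)}{\sum_{n'}1/r_{n'}(Z)}.
\]
An optimal plan $\Gamma^n$ from $\barmu_Z$ to $\mu_n$ has barycentric projection $B_n\in(\R^d)^m$, where $B_{n,i}=m\sum_j\Gamma^n_{ij}x_{n,j}$. The direct solver replaces $Z$ by
\[
 Z^+=\sum_n\lambda_nB_n,
\]
and its residual is $\norm{Z-Z^+}_m^2$.

We let $R(Z)$ be the \emph{smallest} residual over all choices of optimal plans that are vertices of their transport polytopes. These are the plans returned by a simplex-type solver, and the minimum resolves ties in the algorithm's favor. Where the squared distances are differentiable, all optimal plans have the same projection, so the convention has no effect.

Some such convention is necessary. If all particles sit at the best single location, the product plans are optimal and have residual zero. This uninformative point can be computed from the means and second moments of the inputs.

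\subsection{The upper bound}

An \emph{instance} consists of the inputs and a starting support $Z^{(0)}$. Its gap is
\[
 G=\calM(Z^{(0)})^2-\inf_Z\calM(Z)^2 .
\]
The following variant of the majorization argument of \citet{you2026} does not involve the diameter of the data. This makes it suitable for comparing constants.

\begin{proposition}[Squared-objective majorization]\label{prop:upper}
Let $c(Z)=\calM(Z)N^{-1}\sum_n1/r_n(Z)\ge1$. For any optimal plans at $Z$ and any $Z'$,
\begin{equation}\label{eq:major}
 \calM(Z')^2\le\calM(Z)^2+c(Z)\bigl(\norm{Z'-Z^+}_m^2-\norm{Z-Z^+}_m^2\bigr).
\end{equation}
Consequently, if $G\le K\tau$ for a positive integer $K$, the direct solver with vertex plans finds $Z$ with $R(Z)\le\tau$ using at most $NK$ subproblems.
\end{proposition}

\section{Two access models}\label{sec:models}

In both models the algorithm knows $N,m,d,\eps$, the support $Z^{(0)}$ and all atom weights. Computation is free and exact. The output may be any $Z\in(\R^d)^m$, whether or not it was queried.

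\subsection{The exact OT oracle}

A call specifies an index $n$ and a support $Z\in(\R^d)^m$. The oracle returns $W_2(\barmu_Z,\mu_n)$ and the barycentric projection of an optimal vertex plan of its choice. The direct solver and the nested solvers of \citet{you2026} run in this model.

\subsection{Visits to an input}

Let $X_n$ be the matrix whose rows are the atoms of $\mu_n$. In the second model, the algorithm receives all the norms $\norm{x_{n,j}}$ for free. A \emph{visit of size $b$} selects one index $n$ and evaluates up to $b$ products of the form $X_nx$ or $X_n^\top y$. Each vector may depend on all previous answers and on private randomness.

A cost matrix for $m$ particles takes $m$ products of the first kind, and a barycentric projection takes $m$ of the second. Thus one visit of size $2m$ covers an exact OT subproblem, including its plan and dual potentials. It equally covers an entropic subproblem or one with other particle weights. Larger visits allow the algorithm to read individual atoms, use auxiliary particles, or run many local iterations on the same input.

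\section{Lower bounds}\label{sec:results}

Throughout, $N\ge3$, $m\ge2$ and $T\ge1$ are integers, $\eps,\tau>0$, and $0<\eta<1/2$.

\subsection{Deterministic algorithms}

The first theorem matches Proposition~\ref{prop:upper}, including its leading constant.

\begin{theorem}[Exact OT oracle]\label{thm:det}
There is a dimension $d=O(mNT)$ with the following property. For every deterministic algorithm making fewer than $NT$ oracle calls, there are an instance with
\[
 G\le(1+\eta)T\tau
\]
and valid oracle answers for which the output has $R(Z)>\tau$. Each input has $O(m+N^2T^3/\eta^2)$ atoms.
\end{theorem}

Take $T=\lfloor K/(1+\eta)\rfloor$ and let $\eta\to0$. The deterministic complexity of the class $G\le K\tau$ is therefore $(1-o(1))NK$ as $K\to\infty$, uniformly in $N$ and $m$.

\subsection{Randomized algorithms}

Theorem~\ref{thm:det} uses adversarial tie-breaking, and a single random query can expose its hidden directions. The main theorem has neither weakness.

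\begin{theorem}[Randomized visits]\label{thm:rand}
Let $b\ge1$ and $0<\delta<1$. There is a distribution over instances on which every randomized algorithm making at most
\[
 (1/2-\eta)NT
\]
visits of size $b$ outputs a support with $R(Z)\le\tau$ with probability at most $e^{-2\eta^2T}+\delta$. The distribution can be chosen to satisfy either of the following.
\begin{enumerate}
\item[(a)] Every instance has $G\le(1+\eta)T\tau$. The dimension and the number of atoms are polynomial in $N,m,b,1/\delta$ and $(40/\eta)^{T+1}$.
\item[(b)] Every instance has $G\le9T\tau$. The dimension and the number of atoms are polynomial in $N,m,b,1/\delta$ and $T$.
\end{enumerate}
\end{theorem}

For $b\ge2m$ and any fixed positive success probability, the randomized complexity of the class $G\le K\tau$ thus lies between $(1/2-o(1))NK$ and $NK$. Part (b) rules out any bound of order $o(NK)$ multiplied by logarithmic factors that is polynomially smaller than $NK$, such as $(N+\sqrt N K)$ or $NK^{0.99}$ times a polylogarithm of the dimension and the number of atoms.

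\subsection{The diameter bound and barycenters}

Let $\bar D_\eps=(D_X^2+\eps^2)^{1/2}$, where $D_X$ is the diameter of the pooled atoms, and let $\Delta=\calM(Z^{(0)})-\inf\calM$. Corollary~5 of \citet{you2026} bounds the best of $K$ residuals by $2\bar D_\eps\Delta/K$. The lower bounds apply to this form of the guarantee as well.

\begin{corollary}[Other formulations]\label{cor:other}
The instances in Theorems~\ref{thm:det} and~\ref{thm:rand} satisfy $2\bar D_\eps\Delta\le2G$. Moreover, Proposition~\ref{prop:upper} and both theorems hold for free-support barycenters, that is, with $\calM^2$ replaced by $N^{-1}\sum_nW_2^2(\barmu_Z,\mu_n)$, with $\lambda_n=1/N$ and with $c(Z)=1$.
\end{corollary}

In particular, the fully connected residual bound of \citet[Theorem~1]{qiao} with unit step size is asymptotically sharp.

\section{Construction of the hard instances}\label{sec:construction}

The construction has three parts. We make OT select the highest-scoring vectors from a list, we use these selections to build a chain, and we conceal the chain in noise.

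\subsection{Transport as selection}\label{sec:selection}

Fix integers $1\le\kappa<S$, a precision $0<\gamma<1$, a unit vector $u_0\in\R^p$, and \emph{features} $y_{n,1},\ldots,y_{n,S}\in\R^p$ with $\sum_jy_{n,j}=0$ for each $n$. For index sets $J_1,\ldots,J_N$ of size $\kappa$, put
\[
 g(J)=\frac1N\sum_n\sum_{j\in J_n}y_{n,j}.
\]
We call $J$ a \emph{top selection for $z$} if $\ip{y_{n,j}}z\ge\ip{y_{n,j'}}z$ for all $n$, $j\in J_n$ and $j'\notin J_n$.

Let $\Theta$ be an integer no smaller than $N,m,S,\eps,1/\gamma,\max\norm{y_{n,j}}$ and a sufficiently large absolute constant. Set $L=\Theta^9$, $H=\Theta^{24}$ and $w=1/(m\Theta^6)$. Let $\ell_1=1+1/(m+1)$, let $\ell_n=1$ for $n\ge2$, and let $\bar\ell$ be the average of the $\ell_n$. Define
\[
\begin{array}{c|ccc}
 & \xi_i & s_i & \beta_i\\ \hline
 i=1 & -1 & -1 & 1-(S-\kappa)\Theta^{-6}\\
 i=2 & 1 & 1 & 1-\kappa\Theta^{-6}\\
 3\le i\le m & i-1 & 0 & 1
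\end{array}
\]
The ambient space is $\R^N\times\R\times\R^p$, and $e_1,\ldots,e_N$ is the standard basis of the first factor. Input $\mu_n$ has
\begin{align*}
 &m\text{ heavy atoms, of mass }\beta_i/m,\text{ at }(He_n,\ L\ell_n\xi_i,\ s_iu_0/\beta_i),\\
 &S\text{ light atoms, of mass }w,\text{ at }(He_n,\ 0,\ \Theta^6y_{n,j}).
\end{align*}
The starting support is $z_i^{(0)}=(H\mathbf 1/N,\ L\bar\ell\beta_i\xi_i,\ s_iu_0)$.

The first component makes the Weiszfeld weights nearly equal. The second separates the particles and leaves room for exactly $\kappa$ light atoms in the second particle. The third carries the information. The next lemma makes no assumption that $Z$ is close to the start.

\begin{lemma}[Structure of approximate fixed points]\label{lem:selection}
If $R(Z)\le2/m$, there are a vector $z$ in the span of the third components of $z_1,\ldots,z_m$ and a top selection $J$ for $z$ such that
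\begin{equation}\label{eq:selection}
 \norm{z-u_0-g(J)}\le\sqrt{mR(Z)/2}+\gamma .
\end{equation}
Furthermore, $G\le\frac2m(1+\gamma)\bigl(\max_J\norm{g(J)}+\gamma\bigr)^2$ and $2\bar D_\eps\Delta\le2G$.
\end{lemma}

\subsection{Two chains}

Let $u_0,\ldots,u_T$ be orthonormal. A chain consists of \emph{links} $\calA_1,\ldots,\calA_T$ of one of the two types in Table~\ref{tab:chains}, and $\calA$ denotes their union. The table also fixes the tolerance. This loses no generality, because rescaling space and $\eps$ by a common factor multiplies $G$ and $R$ by its square.

\begin{table}[ht]
\centering
\caption{The two chains and their parameters. Here $\rho=\eta/20$.}\label{tab:chains}
\begin{tabular}{lllll}
\toprule
Type & Link $\calA_t$ & Precision $\gamma$ & Threshold $\nu$ & Tolerance $\tau$\\
\midrule
One-sided & $\{u_{t-1}+u_t\}$ & $10^{-3}$ & $10^{-3}$ & $2(0.7)^2/m$\\
Two-sided & $\{\pm(\rho u_{t-1}+u_t)\}$ & at most $\rho/2$ & $(\rho/2)^{T+1}$ & $2(1-3\rho)^2/m$\\
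\bottomrule
\end{tabular}
\end{table}

We say that the features \emph{represent} the chain if, for every $J$, there are coefficients with
\begin{equation}\label{eq:represent}
 \Bigl\lVert g(J)-\sum_{a\in\calA}\theta_aa\Bigr\rVert\le\gamma,\qquad\theta_a\in[0,1].
\end{equation}
A vector $z$ is \emph{resolved} if, for every top selection for $z$, the coefficients in \eqref{eq:represent} can be chosen with $\theta_a=1$ when $\ip az\ge\nu$ and $\theta_a=0$ when $\ip az\le-\nu$. At a resolved approximate fixed point, each link forces the next direction to appear.

\begin{lemma}[Propagation along the chain]\label{lem:chain}
Suppose the features represent the chain. Then $G\le9T\tau$ in the one-sided case and $G\le(1+\eta)T\tau$ in the two-sided case. If $R(Z)\le\tau$, the vector $z$ of Lemma~\ref{lem:selection} satisfies $\norm z\le5T$. If it is also resolved, then $|\ip{u_T}z|\ge\nu$.
\end{lemma}

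\subsection{Hiding a link}

Each link will be stored in a single input, its \emph{host}. The aim is to force a new search through the inputs for every link. For randomized algorithms, we store many noisy copies of each link vector, each at a secret position in its own block of noise. The following lemma shows that a copy is invisible until the algorithm holds a vector correlated with it.

\begin{lemma}[A hidden row]\label{lem:hidden}
Let $M\ge p\ge3$, $Q<p$, and $\alpha\in\R^p$ with $\norm\alpha^4\le p-Q$. Under $\mathsf P$, let $Y\in\R^{M\times p}$ have independent standard normal entries. Under $\mathsf P_\alpha$, add $\alpha$ to a uniformly random row. A procedure, which may know $\alpha$, observes all row norms and at most $Q$ adaptive products $Yx$ or $Y^\top y$. Let $V$ be the span of its vectors $x$ and its answers $Y^\top y$. If an event $E$ is determined by its observations and implies $\norm{\Pi_V\alpha}\le1$, then
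\[
 \mathsf P_\alpha(E)\ge\mathsf P(E)-12p\sqrt{(\log M)/M}.
\]
\end{lemma}

Exact OT is not hindered by this noise. Once a link vector has a sufficiently positive score, nearly all its copies enter the top selection, and the barycentric projection averages their noise away.

\section{Discussion}\label{sec:discussion}

As a function of the number of inputs and the ratio of gap to tolerance, the subproblem count of the direct solver is optimal up to the factors stated above. The obstruction is the discontinuity of barycentric projections. One step can change the plan of a single unknown input, and that change determines the next step. Variance reduction needs nearby supports to have similar projections, which fails here. The Weiszfeld weights are almost uniform at all approximate fixed points of our instances, so the difficulty comes from transport and not from reweighting.

The results have three limitations. First, the dimension exceeds the total number of products available. This is unavoidable in the visit model, since $d$ products read an input completely. The polynomial in Theorem~\ref{thm:rand}(b) nevertheless has a very large degree, which we have not tried to reduce. Second, $\tau/D_X^2$ is small. The theorems are compatible with sampling methods whose cost is independent of $N$ but grows with $D_X^2/\tau$. Third, we count subproblems and visits, and approximate methods may still make each of them cheaper.

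It remains open whether randomization can attain the factor of two that Theorem~\ref{thm:rand} permits. The oracle complexity in a fixed dimension is also not determined by our argument.

\appendix
\section{Proofs of theoretical results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}
\begin{proof}
The plans chosen at $Z$ remain feasible at $Z'$. Expanding their costs gives
\[
 r_n(Z')^2\le r_n(Z)^2+\norm{Z'-B_n}_m^2-\norm{Z-B_n}_m^2 .
\]
The $\lambda$-average of the last two terms is $\norm{Z'-Z^+}_m^2-\norm{Z-Z^+}_m^2$. By Cauchy--Schwarz, $c(Z)\ge1$ and
\[
 \calM(Z')^2\le\calM(Z)\,\frac1N\sum_n\frac{r_n(Z')^2}{r_n(Z)}.
\]
Together these prove \eqref{eq:major}. With $Z'=Z^+$, each iteration lowers $\calM^2$ by at least its residual. The first $K$ residuals therefore sum to at most $G$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:selection}}
\begin{proof}
Fix optimal vertex plans attaining $R=R(Z)\le2/m\le1$. Every particle is within $\sqrt2$ of its update, and the update lies in the convex hull of the atoms.

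\emph{Step 1: the weights are nearly uniform.}
Let $\bar z\in\R^N$ be the mean of the first components of the particles. Every updated particle has first component $H\lambda$, so $\norm{\bar z-H\lambda}\le\sqrt R$. Since the first component is constant on each input,
\[
 r_n^2=\norm{\bar z-He_n}^2+c_n .
\]
Here $c_n$ is the sum of $\eps^2$, the variance of the first components (at most $R$), and the squared transport distance in the other two components. The atoms have diameter at most $3\Theta^{10}$ in those components. Hence $c_n\le\Theta^{21}$ and $r_n\le2H$.

The second component of $\mu_n$ takes $m+1$ values that are at least $L$ apart, each with mass at least $w$. One of them is at distance at least $L/2$ from all $m$ particles. Hence $r_n^2\ge wL^2/4\ge\Theta^{11}/4$.

Choose distinct indices $n,n'$ with the largest and smallest weights, respectively. Put
\[
 x=1-\lambda_{n'}/\lambda_n=1-r_n/r_{n'},\qquad\chi=1-\lambda_n-\lambda_{n'} .
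\]
The triangle inequality gives $r_n+r_{n'}\ge\sqrt2H$. Therefore
\[
 xr_{n'}=\frac{2H(\bar z_n-\bar z_{n'})+c_{n'}-c_n}{r_n+r_{n'}}
 \le\sqrt2Hx\lambda_n+2\sqrt R+\Theta^{-3}.
\]
On the other hand,
\[
 r_{n'}\ge\frac{\ip{\bar z-He_{n'}}{e_n-e_{n'}}}{\sqrt2}
 \ge\frac{H(2\lambda_n+\chi)}{\sqrt2}-\sqrt R .
\]
Combining the two displays gives $x\chi H\le\sqrt2(3\sqrt R+\Theta^{-3})$.

Because $N\ge3$, we have $\chi\ge\lambda_{n'}\ge r_n/(Nr_{n'})\ge\Theta^4/H$. It follows that $x\le1/2$. Then $\lambda_n\le2\lambda_{n'}\le2\chi$, so $\chi\ge1/4$. Using the same inequality again,
\begin{equation}\label{eq:weights}
 x\le\frac{6(3\sqrt R+\Theta^{-3})}H,\qquad\max_{n}|N\lambda_n-1|\le\frac x{1-x}\le2x .
\end{equation}

\emph{Step 2: the particles are separated.}
The support of a vertex plan is a forest. After deleting an edge, its mass equals the particle mass minus the atom mass in the component containing its particle. Thus every entry $\Gamma^n_{ij}$ is a multiple of $w$, and $m\Gamma^n_{ij}$ is within $S\Theta^{-6}\le\Theta^{-5}$ of $0$ or $1$.

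In each row of $m\Gamma^n$, the $m$ heavy entries sum to at least $1-\Theta^{-5}>m\Theta^{-5}$. One of them is therefore at least $1-\Theta^{-5}$. Two rows cannot have such an entry in the same column, so these entries define a permutation $\pi_n$. The second component of $z_i^+$ is then within $2mL(\Theta^{-5}+2x)\le3\Theta^5$ of
\[
 \frac LN\sum_n\ell_n\xi_{\pi_n(i)}\ \in\ \frac LN\Bigl(\mathbb Z+\frac{\xi_{\pi_1(i)}}{m+1}\Bigr).
\]
The $\xi_i$ are distinct modulo $m+1$, so these $m$ numbers are at least $L/(N(m+1))\ge\Theta^7/2$ apart. The second components of the particles are consequently at least $\Theta^7/4$ apart. Relabel the particles so that these components increase.

\emph{Step 3: the plans are top selections.}
Optimality implies $\ip{z_i-z_{i'}}{x_{n,j}-x_{n,j'}}\ge0$ whenever $\Gamma^n_{ij}$ and $\Gamma^n_{i'j'}$ are positive. The first component contributes zero to this inner product. The third contributes at most $5\Theta^{14}$ in absolute value. The second contributes either zero or at least $\Theta^{16}/4$ in absolute value. Each plan is therefore monotone in the second component.

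Given the masses, heavy atom $i$ goes entirely to particle $i$. Particle $2$ receives light mass $\kappa w$, and particle $1$ receives the remaining light mass. Since entries are multiples of $w$, particle $2$ receives a set $J_n$ of $\kappa$ whole light atoms. Let $z$ be half the third component of $z_2-z_1$. The same optimality inequality shows that $J$ is a top selection for $z$. As the features sum to zero,
\begin{equation}\label{eq:standard}
 B_{n,i}=(He_n,\ L\ell_n\beta_i\xi_i,\ s_ib_n),\qquad b_n=u_0+\sum_{j\in J_n}y_{n,j}.
\end{equation}
The third components of particles $1$ and $2$ give $\norm{z-\sum_n\lambda_nb_n}^2\le mR/2$. By \eqref{eq:weights}, replacing $\lambda_n$ by $1/N$ changes the sum by at most $2x(1+\Theta^2)\le\gamma$. This proves \eqref{eq:selection}.

\emph{Step 4: the gap.}
The objective is continuous and coercive, so it has a minimizer $Z^\star$. By \eqref{eq:major}, its residual is zero. Apply Steps 1--3 to $Z^\star$, including the relabeling. Now $x\le6\Theta^{-3}/H$. Since $\norm{B_n}_m\le2H$, equations \eqref{eq:weights} and \eqref{eq:standard} give
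\[
 \Bigl\lVert Z^\star-\frac1N\sum_nB_n\Bigr\rVert_m\le4xH\le\gamma\sqrt{\frac2m},\qquad
 \Bigl\lVert\frac1N\sum_nB_n-Z^{(0)}\Bigr\rVert_m=\sqrt{\frac2m}\,\norm{g(J)} .
\]
Also $c(Z^\star)\le1/(1-x)\le1+\gamma$. The bound on $G$ follows from \eqref{eq:major} with $Z=Z^\star$ and $Z'=Z^{(0)}$.

Finally, $\bar D_\eps\le1.5H$. By symmetry and convexity, the average distance to the points $He_n$ is smallest at their centroid, so $\inf\calM\ge H\sqrt{1-1/N}\ge0.8H$. Hence $\Delta\le G/(1.6H)$ and $2\bar D_\eps\Delta\le2G$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}
\begin{proof}
The norm of $\sum_a\theta_aa$ is at most $2\sqrt T$ for the one-sided chain and at most $(1+\rho)\sqrt T$ for the two-sided chain. Lemma~\ref{lem:selection} bounds $G/(T\tau)$ by
\[
 \frac{1.001\,(2.002)^2}{0.49}<9
 \qquad\text{and}\qquad
 \frac{(1+\rho)(1+2\rho)^2}{(1-3\rho)^2}\le1+20\rho,
\]
respectively. The last inequality holds at $\rho=0$ and $\rho=1/20$, and in between by convexity. If $R(Z)\le\tau$, then \eqref{eq:selection} gives $\norm z\le2+2\sqrt T+2\gamma\le5T$. Suppose now that $z$ is resolved.

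In the one-sided case, write $a_t=u_{t-1}+u_t$ and $\theta_t=\theta_{a_t}$, and put $a_0=u_0$ and $\theta_0=1$. Then $z$ is within $0.702$ of $\sum_{t=0}^T\theta_ta_t$. All inner products among the $a_t$ are nonnegative, and $\ip{a_{t-1}}{a_t}=1$. If $\theta_{t-1}=1$, then $\ip{a_t}z\ge1-0.702\sqrt2>\nu$, so $\theta_t=1$. By induction $\theta_T=1$, and $\ip{u_T}z\ge0.298$.

In the two-sided case, write $a_t=\rho u_{t-1}+u_t$ and $\phi_t=\theta_{a_t}-\theta_{-a_t}\in[-1,1]$, and put $\phi_0=1$ and $\phi_{T+1}=0$. Then
\[
 |\ip{u_t}z-\phi_t-\rho\phi_{t+1}|\le1-2\rho,\qquad0\le t\le T .
\]
In particular, $|\phi_t|=1$ implies $|\ip{u_t}z|\ge\rho$. We claim that $|\ip{u_t}z|\ge(\rho/2)^{t+1}$ for all $t$. This holds at $t=0$. If it holds at $t-1$ and fails at $t$, then
\[
 |\ip{a_t}z|>\rho(\rho/2)^t-(\rho/2)^{t+1}=(\rho/2)^{t+1}\ge\nu .
\]
Hence $|\phi_t|=1$ and $|\ip{u_t}z|\ge\rho$, a contradiction. The case $t=T$ is the assertion.
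\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}
\begin{proof}
Use the two-sided chain with $\gamma=\rho/2$, and set
\[
 p=mNT+T+2,\qquad\kappa=T,\qquad P=\lceil4N^2T^3/\gamma^2\rceil,\qquad S=2P+m .
\]
Fix $u_0$. The oracle will choose hosts $h_1,\ldots,h_T$ and complete an orthonormal family $u_0,\ldots,u_T,v$.

If input $n$ hosts $k_n$ links, its features are the $2k_n$ vectors $Na$ with $a$ in those links, $m$ zero vectors, and $P-k_n$ pairs $\pm\omega_nv$. Choose $\omega_n\ge0$ so that the squared norms of the features sum to $4TN^2$. Then $\omega_n\le\gamma/T$, so the features represent the chain. All features have norm at most $2N$. Thus $\Theta$, the atom weights, $Z^{(0)}$ and the second moments of the inputs can be fixed in advance.

\emph{The oracle.}
Divide the calls into consecutive phases. Phase $t$ ends at the first call by which all $N$ inputs have been queried during that phase. At this call, let $h_t$ be the queried input. Choose $u_t$ orthogonal to the earlier $u$'s and to the third components of all particles queried so far, including the current ones. Link $t$ is now \emph{revealed}.

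To answer a call to input $n$, merge all its light atoms that do not belong to revealed links into one atom with feature zero. The merged measure is already determined. Compute an optimal vertex plan for it and return its projection $B$. Return as squared distance the value
\[
 \norm Z_m^2+\int\norm x^2\,d\mu_n(x)-\frac2m\sum_i\ip{z_i}{B_i}.
\]

With fewer than $NT$ calls, the algorithm stops with some phase $t\le T$ unfinished. Let $h_t$ be an input not queried in that phase, and choose the later hosts arbitrarily. Choose $u_t,\ldots,u_T,v$ orthogonal to the third components of all queries and of the output. The value of $p$ leaves room for this.

\emph{Validity.}
Consider a call in any phase $t$. An unrevealed link hosted by the queried input has index at least $t+1$, so it involves only $u_t,\ldots,u_T$. These vectors and $v$ are orthogonal to the query. Each merged atom therefore has the same inner product with every particle as the atom that replaced it. Any way of distributing the merged atoms according to the computed masses gives an optimal plan for $\mu_n$.

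These masses are multiples of $w$. The merged features consist of opposite pairs and $m$ zeros. Give one zero to each particle that needs an odd number of atoms. The remaining zeros are even in number, so the rest can be distributed in pairs with sum zero. The resulting plan has projection $B$. Its support is a forest, so it is a vertex. Thus all answers are valid.

\emph{Failure.}
Suppose the output has $R(Z)\le\tau$, and take $z$ from Lemma~\ref{lem:selection}. It is orthogonal to $v$ and $u_T$. In each input, at most $T$ features have positive inner product with $z$, and at least $T$ have zero inner product. A top selection therefore includes every positive feature and no negative one, so $z$ is resolved. Lemma~\ref{lem:chain} gives $\ip{u_T}z\ne0$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hidden}}
\begin{proof}
We may fix the randomness of the procedure. Let $\mathcal O_V$ be the group of orthogonal maps fixing $V$ pointwise.

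Under $\mathsf P$, the conditional law of $Y$ given the observations is invariant under $Y\mapsto YO$ for $O\in\mathcal O_V$. This follows by induction on the products. It holds with $V=\{0\}$ given the row norms. The answer $Yx$ is unchanged by the subgroup fixing $x$, so conditioning on it preserves invariance under that subgroup. The answer $Y^\top y$ is equivariant, and conditioning on an equivariant statistic preserves invariance under the stabilizer of its value. To see the last fact, write $Y$ as an independent copy multiplied by a Haar element of the current group. Given the copy and the answer, that element is uniform on a coset of the stabilizer.

The density of $\mathsf P_\alpha$ with respect to $\mathsf P$ is $M^{-1}\sum_j\exp(\ip\alpha{Y_j}-\norm\alpha^2/2)$, where $Y_j$ is the $j$th row. Averaging over Haar-distributed $O\in\mathcal O_V$ gives
\begin{equation}\label{eq:lr}
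 \mathsf P_\alpha(E)=\E_{\mathsf P}\Bigl[\mathbf 1_E\,\frac1M\sum_jf_V(Y_j)\Bigr],\qquad
 f_V(x)=\E_O\exp\bigl(\ip{O\alpha}x-\norm\alpha^2/2\bigr).
\end{equation}
Call a subspace $V$ admissible if $\dim V\le Q$ and $\norm{\Pi_V\alpha}\le1$. We bound the average in \eqref{eq:lr} from below for all admissible subspaces at once.

For a fixed admissible $V$, Gaussian integration gives $\E f_V(Y_1)=1$ and
\[
 \E f_V(Y_1)^2=\E_Oe^{\ip\alpha{O\alpha}}\le\exp\Bigl(1+\frac{\norm\alpha^4}{2(p-Q)}\Bigr)<5 .
\]
Here we used that a coordinate of a uniform unit vector in $\R^k$ has moment generating function at most $e^{s^2/(2k)}$. The inequality $e^{-s}\le1-s+s^2/2$ for $s\ge0$ and Chernoff's method yield
\[
 \mathsf P\Bigl(\frac1M\sum_jf_V(Y_j)\le1-s\Bigr)\le e^{-Ms^2/10}.
\]

Subspaces of a given dimension are orthogonal images of one subspace. A volume bound in the operator norm gives a family of at most $p(3M^3)^{p^2}\le M^{5p^2}$ admissible subspaces with the following property. Every admissible $V$ equals $UV'$ for some $V'$ in the family and some orthogonal $U$ with $\norm{U-I}_{\rm op}\le M^{-3}$. Since $\mathcal O_V=U\mathcal O_{V'}U^{-1}$,
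\[
 f_V(x)\ge\exp(-2M^{-3}\norm\alpha\norm x)\,f_{V'}(x).
\]
By Markov's inequality, all rows have norm at most $M^{3/2}$ except with probability $1/M$. In that case the exponential factor is at least $1-2/M$ for every row, because $\norm\alpha\le M^{1/4}$.

Take $s=8p\sqrt{(\log M)/M}$ and apply a union bound over the family. Except with probability $2/M$, the average in \eqref{eq:lr} is at least $1-s-2/M$ for every admissible $V$. Hence $\mathsf P_\alpha(E)\ge\mathsf P(E)-s-4/M$, which implies the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rand}}
\begin{proof}
Use the two-sided chain for (a) and the one-sided chain for (b). In both cases take $\gamma=\nu$. Let
\[
 \Lambda=\bigl\lceil C\max\{N,m,T,b,1/\gamma,1/\delta\}\bigr\rceil
\]
for a sufficiently large absolute constant $C$, and set
\[
 \sigma=\Lambda^{-7},\qquad p=(T+1)\Lambda^{33},\qquad q=\Lambda^{34},\qquad M=\Lambda^{146},\qquad Q=\Lambda^3 .
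\]

\emph{Step 1: the distribution.}
Split $\R^p$ into $T+1$ coordinate subspaces of dimension $\Lambda^{33}$. Draw $u_0,\ldots,u_T$ independently and uniformly from their respective unit spheres. Put $h_0=1$, and draw $h_t$ uniformly from $\{1,\ldots,N\}\setminus\{h_{t-1}\}$ for $t=1,\ldots,T$.

For each $n$, start with a standard Gaussian matrix $Y_n$ with $p$ columns and $S=|\calA|qM$ rows. Divide its rows into blocks of $M$, with $q$ blocks reserved for each element of $\calA$. To \emph{plant} link $t$, take each $a\in\calA_t$ and add $Na/\sigma$ to one uniformly random row in each of its $q$ blocks of $Y_{h_t}$. Plant all the links, and define
\[
 y_{n,j}=\frac\sigma q\,(Y_{n,j}-\bar Y_n),\qquad\kappa=(|\calA|+1)q\le3Tq,
\]
where $\bar Y_n$ is the mean row. Apply Section~\ref{sec:selection} with $\Theta=\max\{S,\lceil\eps\rceil\}$. The dimension and the number of atoms are polynomial in $\Lambda$, as required.

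\emph{Step 2: the noise does not affect the chain.}
Let $\mathcal G$ be the event that, in every input, every sum of at most $\kappa$ distinct rows of the original Gaussian matrix has norm at most $3\kappa\sqrt{\log S}$. Since $p\le\kappa$, Gaussian concentration bounds the failure probability for one sum by $S^{-2\kappa}$. There are at most $N(S+1)^\kappa$ sums, so $\Prob(\mathcal G^c)\le\delta/2$. On $\mathcal G$, each such sum, multiplied by $\sigma/q$, has norm at most
\[
 9T\sigma\sqrt{\log S}\le\zeta:=\Lambda^{-5}.
\]
In particular $\norm{y_{n,j}}\le1$, so Lemma~\ref{lem:selection} applies. We work on $\mathcal G$ for the rest of this step.

For any selection $J$, let $\theta'_a$ be the fraction of the $q$ planted copies of $a$ that it contains. The selected noise contributes at most $\zeta$ to $g(J)$. The centering term $\kappa\sigma\bar Y_n/q$ has a noise part of norm at most $\zeta$, since it is an average over all selections. Its planted part has norm at most $6TN/M\le\zeta$. Hence
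\[
 \Bigl\lVert g(J)-\sum_a\theta'_aa\Bigr\rVert\le3\zeta,
\]
and the features represent the chain.

Now let $J$ be a top selection for a vector $z$ with $\norm z\le5T$. In input $n$, choose a cutoff $c$ such that $\sigma\ip{Y_{n,j}}z$ is at least $c$ on $J_n$ and at most $c$ off $J_n$. Both $J_n$ and its complement contain $q$ unplanted rows. Averaging over these rows shows that $|c|\le\zeta\norm z$.

Suppose $a$ is hosted by $n$ and $\ip az\ge\nu$. Summing over its unselected copies and dividing by $q$ gives $(1-\theta'_a)N\nu\le2\zeta\norm z$. Thus $1-\theta'_a\le\Lambda^{-3}$. In the same way, $\ip az\le-\nu$ implies $\theta'_a\le\Lambda^{-3}$. Rounding these coefficients leaves an error of at most $3\zeta+4T\Lambda^{-3}\le\gamma$, so $z$ is resolved.

Let $V(Z)$ be the span of the third components of the particles. On $\mathcal G$, Lemma~\ref{lem:chain} gives the stated bounds on $G$, as well as
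\begin{equation}\label{eq:needs}
 R(Z)\le\tau\quad\Longrightarrow\quad\norm{\Pi_{V(Z)}u_T}\ge\frac\nu{5T}>\Lambda^{-8}.
\end{equation}

\emph{Step 3: links can only be found in order.}
In this step we do not condition on $\mathcal G$. Give the algorithm $u_0$. A product with $X_n$ can then be simulated by one product with each block of $Y_n$. The atom norms can be computed from the row norms of $Y_n$, the vector $\bar Y_n$ and the product $Y_n\bar Y_n$. This takes two preliminary products per block, before the first visit. In total, each block receives at most $bNT+2\le Q$ products.

Set $I_0=0$. Let $I_t$ be the index of the first visit after $I_{t-1}$ that goes to input $h_t$, with $I_t=\infty$ if there is none. Let $\calF_t$ be generated by all the $u$'s and $h$'s, the algorithm's randomness, the row norms, and the answers from individual blocks obtained before visit $I_t$. Then $I_t$ is $\calF_t$-measurable. Write $\Prob_t$ for the law in which only links $1,\ldots,t$ are planted, so that the true law is $\Prob_T$. We claim that
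\begin{equation}\label{eq:tv}
 d_t:=\sup_{E\in\calF_t}|\Prob_t(E)-\Prob_{t-1}(E)|\le3t\Lambda^{-4}.
\end{equation}

For a fixed subspace $V$ of dimension at most $Q$, concentration on the sphere, applied to an orthonormal basis of $V$, gives
\begin{equation}\label{eq:sphere}
 \Prob\bigl(\norm{\Pi_Vu_t}>\Lambda^{-8}\bigr)\le2Q\exp(-\Lambda^{14}/2)\le\frac{\Lambda^{-4}}{4q}.
\end{equation}
Link $t$ has at most $2q$ blocks in its host. For each of them, form the subspace $V$ of Lemma~\ref{lem:hidden} from the products made before visit $I_t$. Let $C_t\in\calF_t$ be the event that $u_{t-1}$ and $u_t$ both have projections of norm at most $\Lambda^{-8}$ on each of these subspaces.

For $a\in\calA_t$, the vector $\alpha=Na/\sigma$ satisfies $\norm\alpha^4\le\Lambda^{32}\le p-Q$. On $C_t$ it also satisfies $\norm{\Pi_V\alpha}\le2N/\Lambda\le1$. Pass from $\Prob_{t-1}$ to $\Prob_t$ by planting one block at a time. Each time, condition on the $u$'s, the $h$'s, the algorithm's randomness and all other blocks. The run before visit $I_t$ is then a procedure as in Lemma~\ref{lem:hidden}. For $E\in\calF_t$, the probability of $E\cap C_t$ drops by at most $12p\sqrt{(\log M)/M}\le\Lambda^{-38}$. Summing over the blocks, and applying the result also to $E^c$, we obtain
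\begin{equation}\label{eq:hybrid}
 d_t\le\Prob_{t-1}(C_t^c)+2\Lambda^{-4}.
\end{equation}

For $t=1$, the subspaces come only from the preliminary products. Under $\Prob_0$ they are independent of $u_0$ and $u_1$. Thus \eqref{eq:sphere} gives $\Prob_0(C_1^c)\le\Lambda^{-4}$.

For $t\ge2$, every visit to $h_t$ before $I_t$ precedes $I_{t-1}$, by the definition of $I_t$ and because $h_t\ne h_{t-1}$. Hence $C_t\in\calF_{t-1}$. Under $\Prob_{t-2}$, the hosts and the entire run are independent of $(u_{t-1},u_t)$. Therefore
\[
 \Prob_{t-1}(C_t^c)\le d_{t-1}+\Prob_{t-2}(C_t^c)\le d_{t-1}+\Lambda^{-4}.
\]
Together with \eqref{eq:hybrid}, this proves \eqref{eq:tv} by induction.

\emph{Step 4: counting visits.}
Let $U_1,\ldots,U_T$ be uniform on $\{1,\ldots,N-1\}$, independent of each other and of everything else. Under $\Prob_{t-1}$, given the run and the earlier hosts, $h_t$ is uniform on $N-1$ indices. The $j$ visits following $I_{t-1}$ include it with probability at most $j/(N-1)$. Thus, for every real $x$,
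\[
 \Prob_t(I_t\le x)\le\Prob_{t-1}(I_t\le x)+d_t\le\Prob_{t-1}(I_{t-1}+U_t\le x)+d_t .
\]
Each $U_t$ has mean $N/2$. Induction and Hoeffding's inequality give
\[
 \Prob_T(I_T<\infty)\le\Prob\Bigl(\sum_tU_t\le(1/2-\eta)NT\Bigr)+\sum_td_t
 \le e^{-2\eta^2T}+3T^2\Lambda^{-4}.
\]

The event that $I_T=\infty$ and the output satisfies $\norm{\Pi_{V(Z)}u_T}>\Lambda^{-8}$ belongs to $\calF_T$. Under $\Prob_{T-1}$ the output is independent of $u_T$, and $\dim V(Z)\le m\le Q$. By \eqref{eq:tv} and \eqref{eq:sphere}, this event has $\Prob_T$-probability at most $(3T+1)\Lambda^{-4}$. In view of \eqref{eq:needs},
\[
 \Prob_T\bigl(\{R(Z)\le\tau\}\cap\mathcal G\bigr)\le e^{-2\eta^2T}+7T^2\Lambda^{-4}\le e^{-2\eta^2T}+\delta/2 .
\]
The required distribution is the law of the instance conditioned on $\mathcal G$. The conditional probability of success exceeds the left side by at most $\Prob(\mathcal G^c)\le\delta/2$.
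\end{proof}

\subsection{Proof of Corollary~\ref{cor:other}}
\begin{proof}
The first statement is part of Lemma~\ref{lem:selection}. For barycenters, averaging the first display in the proof of Proposition~\ref{prop:upper} gives \eqref{eq:major} with $c(Z)=1$. In the proof of Lemma~\ref{lem:selection}, Step 1 is unnecessary, and Steps 2--4 give \eqref{eq:selection} and the bound on $G$ with $x=0$. The remaining proofs use the objective only through these two conclusions.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbaszadehpeivasti et~al.(2024)]{abbas}
Abbaszadehpeivasti, H., de Klerk, E., Zamani, M. (2024). On the rate of convergence of the difference-of-convex algorithm (DCA). \emph{Journal of Optimization Theory and Applications} 202.

\bibitem[Agueh and Carlier(2011)]{agueh}
Agueh, M., Carlier, G. (2011). Barycenters in the Wasserstein space. \emph{SIAM Journal on Mathematical Analysis} 43.

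\bibitem[Altschuler and Boix-Adser\`a(2022)]{altschuler}
Altschuler, J.M., Boix-Adser\`a, E. (2022). Wasserstein barycenters are NP-hard to compute. \emph{SIAM Journal on Mathematics of Data Science} 4.

\bibitem[Braverman et~al.(2020)]{braverman}
Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B. (2020). The gradient complexity of linear regression. \emph{Conference on Learning Theory}.

\bibitem[Carmon et~al.(2020)]{carmon}
Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A. (2020). Lower bounds for finding stationary points I. \emph{Mathematical Programming} 184.

\bibitem[Cuturi and Doucet(2014)]{cuturi}
Cuturi, M., Doucet, A. (2014). Fast computation of Wasserstein barycenters. \emph{International Conference on Machine Learning}.

\bibitem[Fang et~al.(2018)]{fang}
Fang, C., Li, C.J., Lin, Z., Zhang, T. (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{Advances in Neural Information Processing Systems}.

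\bibitem[Han et~al.(2021)]{han}
Han, Y., Xie, G., Zhang, Z. (2021). Lower complexity bounds of finite-sum optimization problems: The results and construction. arXiv:2103.08280.

\bibitem[Ingster(1997)]{ingster}
Ingster, Yu.I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Mathematical Methods of Statistics} 6.

\bibitem[Nemirovski and Yudin(1983)]{nemirovski}
Nemirovski, A.S., Yudin, D.B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

\bibitem[Peng et~al.(2026a)]{peng}
Peng, Y., Tang, Z., Jia, W. (2026a). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

\bibitem[Peng et~al.(2026b)]{pengb}
Peng, Y., Tang, Z., Jia, W. (2026b). On the complexity of finite-sum nonconvex-strongly-concave minimax optimization with exact proximal oracles. arXiv:2611.04806.

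\bibitem[Qiao et~al.(2026)]{qiao}
Qiao, X., Hou, B., Mai, P., Li, W., Yan, W., Zhang, Y.-J.A. (2026). Decentralized free-support Wasserstein barycenter. arXiv:2612.35021.

\bibitem[Simchowitz et~al.(2018)]{simchowitz}
Simchowitz, M., El Alaoui, A., Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{ACM Symposium on Theory of Computing}.

\bibitem[Woodworth and Srebro(2016)]{woodworth}
Woodworth, B., Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. \emph{Advances in Neural Information Processing Systems}.

\bibitem[You et~al.(2025)]{you2025}
You, K., Shung, D., Giuffr\`e, M. (2025). On the Wasserstein median of probability measures. \emph{Journal of Computational and Graphical Statistics} 34.

\bibitem[You et~al.(2026)]{you2026}
You, K., Giuffr\`e, M., Shung, D. (2026). Fast computation of free-support Wasserstein medians. arXiv:2606.19148.

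\bibitem[Zhou and Gu(2019)]{zhou}
Zhou, D., Gu, Q. (2019). Lower bounds for smooth nonconvex finite-sum optimization. arXiv:1901.11224.

\end{thebibliography}

\end{document}
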